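\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LLM}{\mathrm{LLM}}
\newcommand{\Vtr}{V_{\mathrm{train}}}
\newcommand{\Vte}{V_{\mathrm{test}}}
\newcommand{\Vin}{V_{\mathrm{int}}}
\newcommand{\fl}{\underline{\sigma}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Large an Equivalent Sample Size Can Be Certified?\\ Block-Out Cross-Validation beyond the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Han and Liang (2026) value a large language model by the training size $N$ at which a learning algorithm matches it. Their confidence bound rests on a central limit theorem for block-out cross-validation in which $N$ is fixed and the sample size $n$ grows. We let $N$ grow as well. With $p>2$ moments, normality extends to $N=o(n^{(p-2)/(2p-2)})$ and in general no further. The one-sided test, however, stays valid after normality fails. With a floor on the standard error, it controls size for $N=o(n)$ whenever $N\eps_N=o(\sqrt n)$, where $\eps_N$ is the algorithm's expected excess risk. No stability is needed, and algorithms that learn at rate $N^{-1/2}$ are covered for every $N=o(n)$. For bounded losses, we show that worst-case over-rejection has exact order $\min\{1,N\eps_N/\sqrt n\}$ once this quantity exceeds an explicit remainder.
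\end{abstract}

\section{Introduction}

A pretrained large language model (LLM) can predict economic outcomes without seeing any data from the population under study. Gao, Han and Liang (2026), henceforth GHL, express the worth of these predictions as an \emph{equivalent sample size}: the number of observations a conventional algorithm needs in order to do equally well. They bound it from below by training the algorithm on disjoint blocks of size $N$, evaluating each fit on the other blocks, and testing whether the LLM is still ahead.

How large can $N$ be before this test stops being reliable? GHL's main result is a central limit theorem (CLT) with $N$ fixed and the total sample size $n$ tending to infinity. But the better the LLM, the larger the training size at which the decisive test takes place. GHL's bounds for homeownership are near 600, and above $N=400$ they switch to a second approximation that assumes a stable algorithm.

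This paper answers the question without assuming stability. The obstacle to normality is a rare training sample that produces a rule with unusual risk, and the direction of the surprise matters. Rare \emph{bad} rules destroy the CLT but, as we show, do not inflate the size of the test at conventional levels. Rare \emph{good} rules do inflate it. No fitted rule, however, can beat the algorithm's average by more than its excess risk $\eps_N$. The error curve therefore limits the damage, and the relevant index is $N\eps_N/\sqrt n$. Table \ref{tab} gives the resulting ranges.

\begin{table}[h]
\centering
\caption{Admissible training sizes when losses have $p>2$ bounded moments}\label{tab}
\begin{tabular}{lll}
\toprule
Conclusion & Excess risk & Training size\\
\midrule
CLT and valid test (GHL) & any & $N$ fixed\\
CLT (Theorem \ref{thm:clt}) & any & $N=o(n^{(p-2)/(2p-2)})$\\
Valid test (Theorem \ref{thm:main}) & any & $N=o(n^{1/2})$\\
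 & $O(N^{-\gamma})$, $0<\gamma<1/2$ & $N=o(n^{1/(2-2\gamma)})$\\
 & $O(N^{-1/2})$ & $N=o(n)$\\
\bottomrule
\end{tabular}
\end{table}

Sections \ref{sec:frame} and \ref{sec:proc} set out the framework and the procedure. They include a small adjustment to GHL's variance estimator that lets one formula serve both many blocks and few.

Section \ref{sec:theory} contains the theory. We first obtain uniform coverage for an equivalent sample size that grows with $n$. This follows from our main result, a one-sided normal bound for the studentized block-out estimator, for which we also give a finite-sample rate and a matching lower bound. We then characterize when the CLT itself holds and show that the thresholds cannot be moved.

Section \ref{sec:app} checks the conditions for two standard algorithms. Section \ref{sec:ext} removes every moment condition on the algorithm's loss when $N=o(\sqrt n)$.

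\subsection{Related Literature}

\paragraph{Asymptotic Theory with Cross-Validation.}
The estimator, its three-part variance and the sequential procedure are GHL's. CLTs with growing training samples typically rest on stability (Bayle et al., 2020; Austern and Zhou, 2025; Lei, 2025). Fava (2026) combines weaker stability with a locality condition, for the risk of the fitted rules. O'Connell and Speiser (2026) obtain normality for general designs when higher-order effects vanish. Regret of order $o(n^{-1/2})$ has also been used to make the training contribution negligible (Luedtke and van der Laan, 2016). Our condition on $\eps_N$ is weaker than this by the factor $n/N$, and it allows the training contribution to be dominant and non-normal.

\paragraph{Studentized Statistics.}
The block-out estimator is a $U$-statistic of order two in the blocks (Hoeffding, 1948), so the Berry--Esseen bounds of Chen and Shao (2007) and Leung, Shao and Zhang (2023) are relevant. Such bounds, like the CLTs above, prove closeness to a normal law. That is false for some of the problems our main theorem covers. Conservative behavior of Student's statistic for sums is studied by Efron (1969) and Pinelis (2006). We use the theorem of Vlassis and Thomas (2026), which proves a conjecture of Gaffke (2005) on tests for nonnegative means; Ming et al.\ (2026) show that the resulting interval is efficient for a fixed bounded law. Appendix \ref{app:sum} derives from that theorem the inequality for independent sums that we need. We use the inequality as a tool and claim no novelty for it.

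\paragraph{Limits of Algorithm Evaluation.}
Luo and Barber (2024) show that assumption-free tests of an algorithm's risk have little power unless $n/N$ is large. Our lower bounds borrow their device of a rare observation that changes the fitted rule. We calibrate it to the excess risk and to the $n^{-1/2}$ scale.

\section{Framework}\label{sec:frame}

An observation is $Z=(X,Y)\sim P$. Given a measurable loss $\ell\ge0$, a prediction rule $f$ has risk $e(f)=\E[\ell(f(X),Y)]$. The LLM is a fixed rule with risk $e_{\LLM}$. An algorithm $a$ maps a sample $D\sim P^N$ measurably to a rule in a class $\mathcal F$. Its expected risk and \emph{excess risk} are
\[
e_N=\E[e(a(D))],\qquad \eps_N=e_N-\inf_{f\in\mathcal F}e(f).
\]
Any class containing the outputs at size $N$ may be used, so the model need not be correctly specified. The equivalent sample size (ESS) is $N^*=\min\{N:e_N\le e_{\LLM}\}$, with $\min\emptyset=\infty$.

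For $z=(x,y)$ write
\[
L(D,z)=\ell(a(D)(x),y)-\ell(f_{\LLM}(x),y),\qquad \theta=\E[L(D,Z)]=e_N-e_{\LLM},
\]
where $Z$ is independent of $D$. Our bounds and limit theorems for the estimator of $\theta$ also hold with the LLM term omitted, in which case $\theta=e_N$. Decompose
\begin{equation}\label{eq:anova}
L(D,z)=\theta+r(D)+m(z)+\eta(D,z).
\end{equation}
Here $r(D)=e(a(D))-e_N$ is the training effect and $m(z)=\E[L(D,z)]-\theta$ is the test effect. The interaction $\eta$ has conditional mean zero given either argument. Let $\Vtr,\Vte,\Vin\in[0,\infty]$ be the variances of $r,m,\eta$, and let $s(D)^2=\E[\eta^2\mid D]$. The asymmetry that drives our results is
\begin{equation}\label{eq:below}
r(D)\ge-\eps_N .
\end{equation}

\section{Estimation and Inference: Procedure}\label{sec:proc}

\subsection{Estimating the Error Curve}

Split the sample into $B\ge2$ blocks of size $N$, with index sets $S_b$ and data $D_b$. Leftover observations are discarded, and $n=BN$ denotes the number retained. Following GHL, set
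\[
\widehat e_b=\frac1{n-N}\sum_{i\notin S_b}L(D_b,Z_i),\qquad
\widehat\mu_i=\frac1{B-1}\sum_{b:\,i\notin S_b}L(D_b,Z_i),\qquad
\widehat m_b=\frac1N\sum_{i\in S_b}\widehat\mu_i .
\]
The block-out estimator is $\widehat\theta=B^{-1}\sum_b\widehat e_b$. GHL's variance estimator is
\begin{equation}\label{eq:var}
\widehat\sigma^2=N\,\widehat{\mathrm{Var}}(\widehat e_b)+\widehat{\mathrm{Var}}(\widehat\mu_i)+2N\,\widehat{\mathrm{Cov}}(\widehat e_b,\widehat m_b),
\end{equation}
where the sample variances and covariance use the divisors $B-1$ and $n-1$.

With few blocks, $\widehat e_b$ is distorted by the absence of block $b$ from its own test set. We therefore also define $\widetilde\sigma^2$ by \eqref{eq:var} with $\widehat e_b+\widehat m_b/(B-1)$ in place of $\widehat e_b$. Negative values of either estimator are set to zero. We write $v$ for either of $\widehat\sigma$ and $\widetilde\sigma$.

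\subsection{One-Sided Confidence Interval for the ESS}

Fix a floor $\fl>0$ and a largest training size $\overline N$. Reject $H_{0,N}:e_N\le e_{\LLM}$ when
\begin{equation}\label{eq:test}
\sqrt n\,\widehat\theta>z_{1-\alpha}\,(v\vee\fl),
\end{equation}
where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function. Test $N=1,\dots,\overline N$ in order. Let $\widehat N_\alpha$ be the first size not rejected, or $\overline N+1$ if there is none, and report $[\widehat N_\alpha,\infty]$. With $v=\widehat\sigma$ this is GHL's procedure apart from the floor, which may be arbitrarily small.

\section{Estimation and Inference: Theory}\label{sec:theory}

A \emph{problem} consists of the distribution, the loss, the algorithm and the LLM. Both the problem and $N$ may change with $n$. We write $x^-=\max\{-x,0\}$, and $G$ denotes a standard normal variable.

\subsection{Validity of Sequential Hypothesis Testing}

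\begin{theorem}[Coverage of a Growing ESS]\label{thm:ess}
Fix $0<\alpha<\Phi(-1)\approx0.159$, $\fl>0$, $p>2$ and $M<\infty$. Let $\overline N=o(n)$ and $\kappa_n\to0$. Let $\mathcal P_n$ contain all problems with $N^*>\overline N$, and all problems that satisfy $\E|L|^p\le M$ and $N\eps_N\le\kappa_n\sqrt n$ at $N=N^*$. Then
\[
\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \Pr(N^*\ge\widehat N_\alpha)\ge1-\alpha .
\]
\end{theorem}

The reduction to a single test is GHL's. As their December 2026 revision observes, it does not need a monotone error curve.

\begin{proof}
Take any sequence of problems from $\mathcal P_n$. Coverage can fail only if $N^*\le\overline N$ and $H_{0,N^*}$ is rejected. At $N=N^*$ we have $\theta\le0$, so rejection implies $\sqrt n(\widehat\theta-\theta)>z_{1-\alpha}(v\vee\fl)$. Here $z_{1-\alpha}>1$ and $B\to\infty$. Assumptions \ref{as:iid}--\ref{as:low} below hold by the sufficient conditions stated after them, so Theorem \ref{thm:main} bounds this probability by $\alpha+o(1)$.
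\end{proof}

Since $\eps_{N^*}\le e_{N^*}\le e_{\LLM}$, the condition on the excess risk is automatic when $e_{\LLM}$ is bounded and $\overline N=o(\sqrt n)$.

\subsection{A One-Sided Normal Bound under Block-Out Cross-Validation}

\begin{assumption}[Sampling]\label{as:iid}
The observations are i.i.d., $1\le N\le n/2$, and $\E|L|<\infty$.
\end{assumption}

\begin{assumption}[Test Effect and Interaction]\label{as:test}
(i) $\Vte=O(1)$, and $\E[m^2\ind\{|m|>\delta\sqrt n\}]\to0$ for every $\delta>0$. (ii) $\E\min\{s(D),s(D)^2/B\}\to0$.
\end{assumption}

Part (ii) holds if $\Vin=o(B)$. Both parts hold if $B\to\infty$ and $\E|L|^p=O(1)$ for some $p>2$, which is GHL's moment condition imposed uniformly in $n$.

\begin{assumption}[Lower Tail of the Training Effect]\label{as:low}
For every $\delta>0$, $\sqrt n\,\E[(r(D)+\delta\sqrt n/N)^-]\to0$.
\end{assumption}

By \eqref{eq:below}, this holds whenever $N\eps_N=o(\sqrt n)$. It allows $\Vtr=\infty$. The next theorem is the paper's main result.

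\begin{theorem}[One-Sided Normal Bound]\label{thm:main}
Under Assumptions \ref{as:iid}--\ref{as:low}, for every $z>1$ and $\fl>0$,
\[
\limsup_{n\to\infty}\ \Pr\bigl(\sqrt n(\widehat\theta-\theta)>z(\widetilde\sigma\vee\fl)\bigr)\le\Phi(-z).
\]
If $B\to\infty$, the same holds with $\widehat\sigma$. One may take $\fl=0$ in either of the following cases.
\begin{enumerate}
\item[(a)] The problem and $N$ are fixed, and $r(D_1)+N^{-1}\sum_{i\in S_1}m(Z_i)$ is not almost surely zero.
\item[(b)] $N\to\infty$, $\eps_N=O(N^{-1/2})$, $\liminf\Vte>0$, and $\E|m|^p=O(1)$ for some $p>2$.
\end{enumerate}
\end{theorem}

Case (a) contains the setting of GHL's test. In case (b), their test needs no modification at any training size $N=o(n)$.

For bounded losses we can measure the over-rejection in finite samples. Put
\[
\beta_B=\frac{(\log B)^{3/2}}{\sqrt B},\qquad
\mathcal E_{n,N}(\eps)=\sup\ \Pr\bigl(\sqrt n(\widehat\theta-\theta)>z(v\vee\fl)\bigr)-\Phi(-z).
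\]
The supremum is over all problems with i.i.d.\ data, losses in $[0,1]$ and $\eps_N\le\eps$.

\begin{theorem}[Worst-Case Over-Rejection]\label{thm:rate}
Fix $z>1$ and $\fl\in(0,1/2]$. There are constants $c,C>0$, depending only on $(z,\fl)$, with the following property. For all $B\ge2$, $N\ge1$ and $\eps\in(0,1/2]$, writing $\kappa=\min\{1,N\eps/\sqrt n\}$,
\[
\mathcal E_{n,N}(\eps)\le C(\kappa+\beta_B),\qquad\text{and}\qquad
\mathcal E_{n,N}(\eps)\ge c\,\kappa\quad\text{if }\kappa\ge C\beta_B .
\]
The lower bound is attained by problems with $\theta=0$.
\end{theorem}

Thus, when $B\to\infty$, the test is uniformly valid over this class \emph{if and only if} $N\eps=o(\sqrt n)$. The two bounds match up to constants once $\eps\ge CN^{-1/2}(\log B)^{3/2}$ and $B$ is large. We do not claim that the remainder $\beta_B$ is sharp.

\begin{remark}[Role of the Floor]
The floor replaces GHL's assumption of a positive asymptotic variance, and some such condition is needed. Let $N=1$, let $Y$ be a fair sign, and let the algorithm predict the one label it has seen, under 0--1 loss and with the LLM term omitted. Direct calculation gives $\sqrt n(\widehat\theta-\theta)/\widehat\sigma\to_d(1-G^2)/(2|G|)$. This limit exceeds $1.645$ with probability about $0.22$.
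\end{remark}

\subsection{Central Limit Theorem with Growing Training Size}

When $\Vtr$ and $\Vte$ are finite, define GHL's variance
\[
\sigma_N^2=N\Vtr+\Vte+2\sum_{i\in S_1}\mathrm{Cov}(r(D_1),m(Z_i)).
\]
For a symmetric algorithm the $N$ covariances coincide, as in their formula.

\begin{theorem}[CLT]\label{thm:clt}
Suppose Assumptions \ref{as:iid} and \ref{as:test} hold, $\Vtr<\infty$, and $\liminf\sigma_N>0$. If
\begin{equation}\label{eq:lind}
N\sigma_N^{-2}\,\E\bigl[r^2\ind\{N|r|>\delta\sigma_N\sqrt n\}\bigr]\to0\qquad\text{for every }\delta>0,
\end{equation}
then $\sqrt n(\widehat\theta-\theta)/\sigma_N\to_d\mathcal N(0,1)$ and $\widetilde\sigma/\sigma_N\to_p1$. When $B\to\infty$, condition \eqref{eq:lind} also gives $\widehat\sigma/\sigma_N\to_p1$, and it is necessary for the normal limit.
\end{theorem}

For a fixed problem and fixed $N$ with $\sigma_N>0$, this recovers GHL's CLT and studentized CLT from two moments. If $\E|L|^p=O(1)$, the left side of \eqref{eq:lind} is $O(N^{p-1}n^{-(p-2)/2})$. The CLT therefore holds for $N=o(n^{(p-2)/(2p-2)})$. For bounded losses we set $p=\infty$ and read the exponent as $1/2$.

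\begin{remark}[Few Blocks]
For symmetric algorithms, GHL's risk stability condition implies $N\Vtr\to0$ by the Efron--Stein inequality, and hence \eqref{eq:lind}. With $B$ bounded, Assumption \ref{as:test}(ii) says that $\E[s(D)]\to0$, and this cannot be dropped. Majority vote on fair labels has constant risk. Yet for $B=2$ and odd $N$, the limit of its centered and scaled block-out error is a multiple of $\mathrm{sgn}(G_1G_2)(|G_1|+|G_2|)$, with $G_1,G_2$ independent standard normals. This is not normal.
\end{remark}

\subsection{Sharpness of the Conditions}

\begin{proposition}\label{prop:sharp}
Let $\fl\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Let $p\in(2,\infty]$, $B\to\infty$ and $\liminf N/n^{(p-2)/(2p-2)}>0$. There are problems satisfying Assumptions \ref{as:iid}--\ref{as:low}, with $\|L\|_p=O(1)$ and $\sigma_N\ge1/2$, for which neither $\sqrt n(\widehat\theta-\theta)/\sigma_N$ nor $\sqrt n(\widehat\theta-\theta)/v$ converges to $\mathcal N(0,1)$.
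\item[(b)] Let $\eps\le1/2$ and $N\eps/\sqrt n\to\infty$. There are two sequences of problems that differ only in $P$, have losses in $[0,1]$ and $\eps_N\le\eps$, and satisfy $\theta=0$ and $\sqrt n\theta\to\infty$ respectively. The rejection probabilities of any test under the two differ by $o(1)$. The test \eqref{eq:test} rejects under both with probability tending to one.
\item[(c)] The conclusion of Theorem \ref{thm:main} is false for every $z\in(0,1)$, even with bounded losses and $N\eps_N=o(\sqrt n)$.
\end{enumerate}
\end{proposition}

Part (a) shows that Theorem \ref{thm:main} cannot be obtained from a CLT. Part (b) shows that, past our threshold, no other test can combine validity with $n^{-1/2}$ precision.

\section{Applications}\label{sec:app}

\paragraph{Empirical risk minimization.}
Under 0--1 loss, minimizing training error over a class of VC dimension $d\ge1$ gives $\eps_N\le C\sqrt{d/N}$ for every $P$ (see Boucheron, Bousquet and Lugosi, 2005). For $\alpha<\Phi(-1)$ and $\fl\le1/2$, Theorem \ref{thm:rate} then bounds the size of \eqref{eq:test} by
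\[
\alpha+C\bigl(\sqrt{d/B}+\beta_B\bigr).
\]
The bound is uniform over distributions and tie-breaking rules. It depends on $N$ and $n$ only through the number of blocks.

\paragraph{Least squares with few observations.}
Let $X\sim\mathcal N(0,I_d)$, let $Y$ be linear in $X$ with independent standard normal noise, and use squared loss. For $N\ge d$, the risk of the least squares rule is distributed as $1+\chi^2_d/\chi^2_{N-d+1}$, with independent chi-squares. At $N=d+2$ and $N=d+3$ it has finite mean and infinite variance, so GHL's theorem does not apply. Given $D$, however, the prediction error is normal, so $\E[\ell^2\mid D]^{1/2}=\sqrt3\,e(a(D))$ is integrable. If the LLM's loss has finite variance, Minkowski's inequality gives $\Vte<\infty$ and $\E[s(D)]<\infty$. Assumption \ref{as:test} follows by dominated convergence. Theorem \ref{thm:main}(a) then shows that GHL's unmodified test is valid at these sizes.

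\section{Extension: Algorithms without Moment Conditions}\label{sec:ext}

An analyst may know nothing about the tails of the algorithm's loss. In that case, replace this loss by its minimum with $\sqrt n$ and leave the LLM's loss unchanged. In \eqref{eq:test}, use $v^2=N\,\widehat{\mathrm{Var}}(\widehat e_b+\widehat m_b)$, which is proportional to the delete-one-block jackknife variance when $B\ge3$.

\begin{proposition}\label{prop:cap}
Fix $0<\alpha<\Phi(-1)$, $\fl>0$, $p>2$ and $M<\infty$, and let $\overline N=o(\sqrt n)$. The modified procedure has asymptotic coverage at least $1-\alpha$ for $N^*$, defined by the original loss. This holds uniformly over all algorithms and all problems with $\E[\ell(f_{\LLM}(X),Y)^p]\le M$.
\end{proposition}

In GHL's fixed-$N$ setting, the cap changes $\sqrt n\,\widehat\theta$ by at most $\E[\ell^2\ind\{\ell>\sqrt n\}]\to0$ in mean.

\section{Conclusions}

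A lower confidence bound for the ESS uses only one tail of the block-out statistic. At conventional levels, that tail stays below the normal tail for much larger training sizes than the CLT allows, and the algorithm's excess risk determines how much larger. The guarantee is one-sided. It does not justify upper bounds on the ESS or two-sided intervals for the error curve, and rare bad fits can make the lower bound conservative.

\appendix

\section{Block-Out CV with Growing Training Size}\label{app:main}

For a vector $x$, let $\|x\|$ be its Euclidean norm and let $x^\circ$ be $x$ minus its average. We write $\|\cdot\|_p$ for the $L^p$ norm. Put $q=1/(B-1)$ and
\[
\rho_b=\frac{N\,r(D_b)}{\sqrt n},\quad
\zeta_b=\frac1{\sqrt n}\sum_{i\in S_b}m(Z_i),\quad
\xi_b=\rho_b+\zeta_b,\quad \Xi=\sum_b\xi_b,\quad Q=\|\xi^\circ\|.
\]
The $\xi_b$ are i.i.d.\ and centered. Let $\mathbf m=n^{-1/2}(m(Z_i))_{i\le n}$. An i.i.d.\ array $(x_b)$ is called \emph{Lindeberg} if $B\,\E[x_1^2\ind\{|x_1|>\delta\}]\to0$ for all $\delta>0$. Sums and differences of Lindeberg arrays are Lindeberg, because
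\begin{equation}\label{eq:sumL}
(x+y)^2\ind\{|x+y|>2\delta\}\le4x^2\ind\{|x|>\delta\}+4y^2\ind\{|y|>\delta\}.
\end{equation}

The variance estimator need not converge in our setting. The first two lemmas instead compare it with the random quantity $Q^2$, and the third turns that comparison into a tail bound.

\begin{lemma}\label{lem:alg}
Suppose $\Vin<\infty$. Then $\sqrt n(\widehat\theta-\theta)=\Xi+\omega_0$ and
\[
\frac{N\widehat e^{\,\circ}}{\sqrt n}=\rho^\circ-q\zeta^\circ+\omega_1,\qquad
\frac{N\widehat m^\circ}{\sqrt n}=\zeta^\circ-q\rho^\circ+\omega_2,\qquad
\frac{\widehat\mu^\circ}{\sqrt n}=\mathbf m^\circ-q\rho^\dagger+\omega_3,
\]
where $\|\rho^\dagger\|\le\|\rho^\circ\|$ and $\E\|\omega_j\|^2\le2q\Vin$. If also $\Vte\le M$ and
\[
\Delta:=q+\sum_{j=0}^3\|\omega_j\|+\bigl|\|\zeta^\circ\|^2-\Vte\bigr|+\bigl|\|\mathbf m^\circ\|^2-\Vte\bigr|\le1,
\]
then $|v^2-Q^2|\le C\Delta(1+Q^2)$, with $C$ depending only on $M$.
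\end{lemma}

\begin{proof}
For $b\ne c$ let $\eta_{bc}=n^{-1/2}\sum_{i\in S_c}\eta(D_b,Z_i)$. Substituting \eqref{eq:anova} gives the identities, with $\rho^\dagger_i=\rho_b^\circ/N$ for $i\in S_b$ and
\begin{gather*}
\omega_0=q\sum_{b\ne c}\eta_{bc},\qquad
\omega_1=\Bigl(q\sum_{c:\,c\ne b}\eta_{bc}\Bigr)_b^\circ,\qquad
\omega_2=\Bigl(q\sum_{c:\,c\ne b}\eta_{cb}\Bigr)_b^\circ,\\
\omega_3=\Bigl(\frac q{\sqrt n}\sum_{b:\,i\notin S_b}\eta(D_b,Z_i)\Bigr)_i^\circ .
\end{gather*}
Each $\eta_{bc}$ has variance $\Vin/B$ and mean zero given either block. It is therefore orthogonal to all the others except possibly $\eta_{cb}$. The summands in each entry of $\omega_3$ are also orthogonal. Since centering reduces norms, the moment bounds follow.

Call the three displayed vectors $U_1,U_2,U_3$. Then
\[
\widehat\sigma^2=(1+q)\bigl(\|U_1\|^2+2\langle U_1,U_2\rangle\bigr)+\frac n{n-1}\|U_3\|^2,
\]
and $\widetilde\sigma^2$ is the same expression with $U_1+qU_2$ in place of $U_1$. If $\Delta\le1$, then $\|\zeta^\circ\|$ and $\|\mathbf m^\circ\|$ are at most $C$, and $\|\rho^\circ\|\le Q+C$. So $U_1$ and $U_1+qU_2$ lie within $C\Delta(1+Q)$ of $\rho^\circ$. The same holds for $U_2$ and $\zeta^\circ$, and for $U_3$ and $\mathbf m^\circ$. Both estimators are thus within $C\Delta(1+Q^2)$ of $\|\rho^\circ\|^2+2\langle\rho^\circ,\zeta^\circ\rangle+\|\zeta^\circ\|^2=Q^2$. Setting a negative value to zero only reduces the distance.
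\end{proof}

\begin{lemma}\label{lem:lin}
Under Assumptions \ref{as:iid} and \ref{as:test}:
\begin{enumerate}
\item[(a)] $\sqrt n(\widehat\theta-\theta)=\Xi+o_p(1)$.
\item[(b)] If $B\to\infty$, then $(\zeta_b)$ is Lindeberg and $v^2=Q^2+o_p(1+Q^2)$.
\item[(c)] If $B$ is constant and $\rho_1\to_p0$, then $\widetilde\sigma^2=\Vte+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, we reduce to the case $\Vin=o(B)$. Let
\[
k(z)=\E[\eta(D,z)\ind\{s(D)\le B\}]=-\E[\eta(D,z)\ind\{s(D)>B\}].
\]
Then $\E[k(Z)]=0$, and Minkowski's inequality gives $\|k\|_2\le\E[s\ind\{s>B\}]\to0$. The kernel $\eta'=\eta\ind\{s\le B\}-k$ is centered in each argument, and $\E[\eta'^2]\le\E[s^2\ind\{s\le B\}]=o(B)$. Since $B\Pr(s>B)\to0$, with probability tending to one every evaluated loss equals $\theta+r+(m+k)+\eta'$. Replacing $m$ by $m+k$ preserves Assumption \ref{as:test}(i), by \eqref{eq:sumL}. It changes $\Vte$ by $o(1)$, and it changes $\Xi$ and $Q$ by $o_p(1)$. So we may assume $\Vin=o(B)$. Then all $\|\omega_j\|\to_p0$, which proves (a).

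Second, suppose $B\to\infty$. Choose $\delta_n\to0$ so slowly that $\E[m^2\ind\{|m|>\delta_n\sqrt n\}]\to0$. Split $m$ into the centered versions of its parts with $|m|\le\delta_n\sqrt n$ and $|m|>\delta_n\sqrt n$. Split $\zeta_b=\zeta_b'+\zeta_b''$ accordingly. Then
\[
B\,\E[\zeta_1''^2]\to0,\qquad B\,\E[\zeta_1'^4]\le4\delta_n^2\Vte+3\Vte^2/B\to0 .
\]
Hence $(\zeta_b)$ is Lindeberg. The weak law for triangular arrays gives $\|\zeta\|^2=\Vte+o_p(1)$ and $\|\mathbf m\|^2=\Vte+o_p(1)$. Centering changes these by $O_p(1/B)$ and $O_p(1/n)$. So $\Delta\to_p0$, and Lemma \ref{lem:alg} gives (b).

Finally, in (c) we have $U_1+qU_2=(1-q^2)\rho^\circ+o_p(1)=o_p(1)$ and $U_2=O_p(1)$. Also $\|U_3\|^2=\|\mathbf m^\circ\|^2+o_p(1)=\Vte+o_p(1)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix $z>1$ and $\fl>0$. Let $\delta\ge B^{-1/2}$ satisfy $B\,\E[(\xi_1+\delta)^-]\le\delta^2$. For any random variables $T$ and $w\ge0$,
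\[
\Pr\bigl(T>z(w\vee\fl),\ |T-\Xi|\le\delta,\ |w^2-Q^2|\le\delta(1+Q^2)\bigr)\le\Phi(-z)+C\delta,
\]
where $C$ depends only on $(z,\fl)$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is below a constant depending on $(z,\fl)$. On the event in question, $w\vee\fl\ge(1-C\delta)(Q\vee\fl)$, so $\Xi\ge(z-C\delta)(Q\vee\fl)>0$. Also $\|\xi\|\le Q+\Xi/\sqrt B\le Q+\delta\,\Xi$. With $H=\|\xi\|\vee\fl$, it follows that
\[
\Xi\ge(z-C_0\delta)H
\]
for a constant $C_0$.

Let $\nu=\E[(\xi_1+2\delta)^-]\le\delta^2/B$ and $W_b=\max\{\xi_b,-2\delta\}-\nu$. The $W_b$ are independent, centered and at least $-3\delta$. By Markov's inequality, $B\Pr(\xi_1<-2\delta)\le\delta$. Outside an event of probability at most $\delta$, therefore, $W_b=\xi_b-\nu$ for all $b$. Then $\sum_bW_b\ge\Xi-\delta^2$ and $\|W\|\le H+\delta^2$.

Set $z'=z-C_1\delta$, with $C_1$ a large constant and $\delta$ small enough that $z'\ge1$. Then
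\[
\sum_bW_b-z'\|W\|\ge(C_1-C_0)\delta\fl-(1+z)\delta^2\ge\tfrac32(z'+1)^2\delta .
\]
By Lemma \ref{lem:sum}, this has probability at most $\Phi(-z')\le\Phi(-z)+C_1\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Passing to subsequences, we may assume that $\Vte\to\tau^2$ and that $B$ is either constant or divergent. Assumption \ref{as:low} says that $B\,\E[(\rho_1+\delta)^-]\to0$ for every $\delta>0$.

Suppose $B$ is constant. Because $\rho_1$ is centered, $\E|\rho_1|=2\E[\rho_1^-]\le2\delta+o(1)$ for every $\delta$, so $\rho_1\to_p0$. Lemma \ref{lem:lin} and Lindeberg's theorem for the $m(Z_i)$ give $\sqrt n(\widehat\theta-\theta)\to_d\tau G$ and $\widetilde\sigma\to_p\tau$. The probability in the theorem tends to $\Pr(\tau G>z(\tau\vee\fl))\le\Phi(-z)$.

Suppose $B\to\infty$ and fix $\delta>0$. We have
\[
(\xi_1+\delta)^-\le(\rho_1+\delta/2)^-+(2/\delta)\,\zeta_1^2\ind\{|\zeta_1|>\delta/2\},
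\]
so $B\,\E[(\xi_1+\delta)^-]\to0$. Lemmas \ref{lem:lin} and \ref{lem:transfer} bound the limit superior by $\Phi(-z)+C\delta$. Now let $\delta\downarrow0$.

To remove the floor, it suffices that the variance estimator exceed a positive constant with probability tending to one. Note that $Q^2$ is the empirical variance of $x_b=\sqrt B\xi_b$. In case (a), the $x_b$ have a fixed nondegenerate integrable law, so $Q^2\to\mathrm{Var}(x_1)\in(0,\infty]$ almost surely.

In case (b) with $B$ constant, $\widetilde\sigma\to_p\tau>0$. With $B\to\infty$, write $x_1=\sqrt N\,r(D_1)+N^{-1/2}\sum_{i\in S_1}m(Z_i)$. By \eqref{eq:below}, $\E|x_1|\le2\sqrt N\eps_N+\Vte^{1/2}\le A$ for some constant $A$. Hence $\Pr(x_1\le2A)\ge1/2$. By \eqref{eq:below} and Lyapunov's theorem, for large $n$,
\[
\Pr(x_1\ge2A+1)\ge\Pr\Bigl(N^{-1/2}\sum_{i\in S_1}m(Z_i)\ge3A+1\Bigr)\ge c_0>0 .
\]
Therefore $Q^2=B^{-2}\sum_{b<c}(x_b-x_c)^2\ge c_0/8$ with probability tending to one. In both cases Lemma \ref{lem:lin}(b) transfers the lower bound to $v$.
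\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}, upper bound}]
We may assume that $B$ is large and $\kappa<1$. For martingale differences $d_i$ and $p\ge2$,
\[
\Bigl\|\sum_id_i\Bigr\|_p^2\le(p-1)\sum_i\|d_i\|_p^2
\]
(Rio, 2009). Applying this within a block gives $\|\eta_{bc}\|_p+\|\zeta_b\|_{2p}\le C\sqrt{p/B}$.

Next apply it across blocks. Before centering, the entries of $\omega_1$ and $\omega_2$ have $L^p$ norm at most $Cp/B$, and those of $\omega_3$ at most $C\sqrt{p/(nB)}$. By Minkowski's inequality, the Euclidean norms of these three vectors have $L^p$ norm at most $Cp/\sqrt B$. For $\omega_0$, treat $b<c$ and $b>c$ separately and apply the inequality once in each index. This gives $\|\omega_0\|_p\le Cp^{3/2}/\sqrt B$. Applying it to the sums of $\zeta_b^2-\E[\zeta_b^2]$, $\zeta_b$, $m(Z_i)^2-\Vte$ and $m(Z_i)$ bounds the last two terms of $\Delta$ in the same way.

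Altogether $\|\Delta\|_p\le Cp^{3/2}/\sqrt B$. Markov's inequality with $p=\log B$ and Lemma \ref{lem:alg} show that, with probability at least $1-1/B$,
\begin{equation}\label{eq:good}
\Delta\le C_2\beta_B\qquad\text{and}\qquad|v^2-Q^2|\le C_2\beta_B(1+Q^2)
\end{equation}
for a constant $C_2\ge1$.

Take $\delta=\kappa+C_2\beta_B$. By \eqref{eq:below}, $\rho_1\ge-\kappa$. Since $m$ takes values in an interval of length $2$, Hoeffding's inequality gives, for large $B$,
\[
B\,\E[(\xi_1+\delta)^-]\le B\int_{\beta_B}^\infty e^{-Bx^2/2}\,dx\le\beta_B^{-1}e^{-(\log B)^3/2}\le\delta^2 .
\]
Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clt}}]
Dividing $L$ by $\sigma_N$ preserves Assumption \ref{as:test}, so let $\sigma_N^2=B\,\E[\xi_1^2]=1$. Condition \eqref{eq:lind} then says that $(\rho_b)$ is Lindeberg. Again pass to subsequences.

If $B$ is constant, then $\E[\rho_1^2]\to0$ and so $\Vte\to1$. The claims follow as in the proof of Theorem \ref{thm:main}. If $B\to\infty$, then $(\xi_b)$ is Lindeberg. Hence $\Xi\to_d\mathcal N(0,1)$ and $Q^2=\|\xi\|^2-\Xi^2/B\to_p1$, and Lemma \ref{lem:lin} applies.

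Conversely, let $B\to\infty$ and suppose the normal limit holds. Then $\Xi\to_d\mathcal N(0,1)$ and $\E[\xi_1^2]=1/B\to0$. By Feller's theorem $(\xi_b)$ is Lindeberg, and therefore so is $\rho_b=\xi_b-\zeta_b$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cap}}]
As in Theorem \ref{thm:ess}, only the test at $N=N^*\le\overline N$ matters. Define all quantities from the capped loss. Its mean is at most $e_N\le e_{\LLM}\le M^{1/p}$, so $\theta\le0$. The LLM's loss does not enter $\eta$, so
\[
\Vin\le\E[(\ell\wedge\sqrt n)^2]\le\sqrt n\,e_{\LLM}=o(B).
\]
The identities in Lemma \ref{lem:alg} give $\sqrt n(\widehat\theta-\theta)=\Xi+o_p(1)$ and
\[
v^2=(1+q)\|(1-q)\xi^\circ+\omega_1+\omega_2\|^2=Q^2+o_p(1+Q^2).
\]
Let $\zeta_b^{\LLM}$ be $n^{-1/2}$ times the sum of the centered LLM losses in block $b$. This array is Lindeberg, by Lemma \ref{lem:lin}(b) applied to the LLM's loss alone. Since the capped loss is nonnegative, $\xi_b\ge-2Ne_{\LLM}/\sqrt n-\zeta_b^{\LLM}$. Hence $B\,\E[(\xi_1+\delta)^-]\to0$ for every $\delta>0$. Apply Lemma \ref{lem:transfer} and let $\delta\downarrow0$.
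\end{proof}

\section{Lower Bounds}\label{app:lower}

One family of problems gives all the lower bounds. Let $Y$ be uniform on $\{0,1/2\}$ and use absolute loss. The covariate is a binary flag, independent of $Y$. Let $I_b$ indicate that block $b$ contains a flag, choose the flag probability so that $\Pr(I_b=1)=\pi$, and put $K=\sum_bI_b$.

Given $t_0,t_1\ge0$, the algorithm predicts the constant $-t_{I_b}$, and $\mathcal F$ consists of these two rules. The LLM predicts $1/2+\bar t$, where $\bar t=(1-\pi)t_0+\pi t_1$. Then
\[
L(D_b,z)=(t_1-t_0)(I_b-\pi)+2y-\tfrac12 .
\]
So $\theta=0$, $\eta=0$ and $\eps_N=\bar t-\min\{t_0,t_1\}$. The test effect equals $\pm1/2$ and is independent of the flags. Losses lie in $[0,1]$ if $t_0,t_1\le1/2$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}, lower bound}]
Let $h=h_0\kappa$ for a small constant $h_0\in(0,1)$. Take $t_1=0$ and $t_0=h\sqrt n/(2N)\le\eps$. Choose $\pi\le1/4$ with $h^2B\pi(1-\pi)=1$. This is possible when $\kappa\ge C\beta_B$ with $C$ large, which also forces $B$ to be large.

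Put $W=h(K-B\pi)$ and $h'=h(1-2\pi)\ge h/2$. Then $\E[W^2]=1$, $\E[W^3]=h'$, and
\[
\sqrt n\,\widehat\theta=\frac{G_n-W}2,\qquad 4\|\rho^\circ\|^2=h^2K\Bigl(1-\frac KB\Bigr)=1+h'W-\frac{W^2}B,
\]
where $G_n$ is a standardized sum of $n$ fair signs, independent of $W$.

Given the flags, Hoeffding's inequality yields $\langle\rho^\circ,\zeta\rangle\le\beta_B\|\rho^\circ\|$ with probability at least $1-1/B$. Combining this with \eqref{eq:good}, with probability at least $1-2/B$,
\[
z(v\vee\fl)\le z_1\bigl(\tfrac14+\|\rho^\circ\|^2\bigr)^{1/2}\le\frac{z_1}2\Bigl(\sqrt2+\frac{h'W}{2\sqrt2}\Bigr),
\]
where $z_1=z+O(\beta_B)$ is nonrandom. The second inequality uses concavity of the square root. Let $u=1+z_1h'/(2\sqrt2)$ and $\psi(w)=\Phi(-uw-\sqrt2z_1)$. By the Berry--Esseen theorem for $G_n$, the rejection probability is at least $\E[\psi(W)]-O(\beta_B)$.

The summands of $W$ are bounded by $h$. Replace them one at a time by normal variables with the same variance and expand to third order. The remainders total $O(h^2)$. A second replacement shows that each intermediate expectation of $\psi'''$ equals $\E[\psi'''(G)]+O(h)$. Hence
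\[
\E[\psi(W)]=\E[\psi(G)]+\tfrac16h'\,\E[\psi'''(G)]+O(h^2).
\]
Both terms can be computed from $\E[\psi(G+x)]=\Phi\bigl(-(ux+\sqrt2z_1)/\sqrt{1+u^2}\bigr)$. With $\phi=\Phi'$, the result is
\[
\E[\psi(W)]=\Phi(-z_1)+\frac{3z_1^2-(z_1^2-1)}{12\sqrt2}\,\phi(z_1)\,h'+O(h^2).
\]
The over-rejection is thus at least $c_1h-O(h^2)-O(\beta_B)$ with $c_1>0$. Choose $h_0$ small and then $C$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
For (a) and (c), fix $h,\lambda>0$ and take $t_0=0$, $t_1=h\sqrt n/N$ and $\pi=\lambda/B$, with $B\to\infty$. Then $N\eps_N/\sqrt n=h\lambda/B\to0$, so Assumptions \ref{as:iid}--\ref{as:low} hold. Also $\sigma_N^2=1/4+h^2\lambda(1-\pi)$. Let $\Pi$ be Poisson with mean $\lambda$, independent of $G$. Since $K\to_d\Pi$ and $\langle\rho^\circ,\zeta\rangle\to_p0$, Lemma \ref{lem:lin} gives
\begin{equation}\label{eq:pois}
\bigl(\sqrt n\,\widehat\theta,\ v^2\bigr)\to_d\bigl(G/2+h(\Pi-\lambda),\ 1/4+h^2\Pi\bigr).
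\end{equation}

(a) Take $h=\lambda=1$. For finite $p$, $\pi t_1^p=n^{(p-2)/2}/N^{p-1}=O(1)$. For $p=\infty$, $t_1=O(1)$. Hence $\|L\|_p=O(1)$. The first limit in \eqref{eq:pois} has nonzero third cumulant. The studentized limit has mean $\mathrm{Cov}(\Pi,(1/4+\Pi)^{-1/2})<0$.

(c) Let $\Gamma_k$ be a sum of $k$ independent standard exponentials. Its Edgeworth expansion is
\[
\Pr(\Gamma_k\le k-z\sqrt k)=\Phi(-z)+\frac{(1-z^2)\phi(z)}{3\sqrt k}+o(k^{-1/2}).
\]
For $z\in(0,1)$ we can therefore fix $k$ and $0<\lambda<k-z\sqrt k$ with $\Pr(\Pi\ge k)=\Pr(\Gamma_k\le\lambda)>\Phi(-z)$. On $\{\Pi\ge k\}$, the studentized limit tends to $(\Pi-\lambda)/\sqrt\Pi>z$ as $h\to\infty$. Fix $h$ large and take $N=B^2$, so that $t_1\to0$ and the losses are bounded. By \eqref{eq:pois}, the floor does not affect the limit.

(b) Take $t_0=\eps$, $t_1=0$ and $\pi=\lambda_n/B$, where $\lambda_n\to0$ and $\lambda_nN\eps/\sqrt n\to\infty$. This is the first sequence. For the second, keep the algorithm and the LLM but set the flag probability to zero. Then $\eps_N=\eps$ and $\sqrt n\theta=\sqrt n\,\eps\pi=\lambda_nN\eps/\sqrt n\to\infty$. The laws of the two samples are within total variation distance $\Pr(K\ge1)\le\lambda_n$. Under the second, $L=\theta\pm1/2$, so $\sqrt n(\widehat\theta-\theta)$ and $v$ are $O_p(1)$. Hence \eqref{eq:test} rejects with probability tending to one under the second sequence, and so also under the first.
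\end{proof}

\section{An Auxiliary Inequality for Independent Sums}\label{app:sum}

Let $E,E',E_0,E_1,\dots$ be independent standard exponentials. We use the following theorem of Vlassis and Thomas (2026), in the form given by equation (2) and Theorem 2.1 of Ming et al.\ (2026).
\begin{quote}
For $x\in[0,\infty)^k$ put $\mathcal K(x)=\Pr\bigl(\sum_{i=1}^k(x_i-1)E_i\le E_0\bigr)$. If $X_1,\dots,X_k$ are independent and nonnegative with means at most one, then $\Pr(\mathcal K(X)\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.
\end{quote}

\begin{lemma}\label{lem:sum}
Let $W_1,\dots,W_k$ be independent and centered, with $W_i\ge-b$ for some $b>0$. For $z\ge1$,
\[
\Pr\Bigl(\sum_iW_i\ge z\|W\|+\tfrac12(z+1)^2b\Bigr)\le\Phi(-z).
\]
\end{lemma}

The proof needs a bound on weighted sums of exponentials. It combines variation diminishing (Karlin, 1968), the zero-bias identity (Goldstein and Reinert, 1997), and the device of adding extra exponential terms (as in Sz\'ekely and Bakirov, 2003).

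\begin{lemma}\label{lem:exp}
If $\sum_ja_j^2=1$ and all $a_j\ge-b$ for some $b\ge0$, then for $z\ge1$,
\[
\Pr\Bigl(\sum_ja_j(E_j-1)\le-z-\tfrac12b(z^2-1)\Bigr)\le\Phi(-z).
\]
\end{lemma}

\begin{proof}
By continuity it suffices to treat $R=\sqrt{w_0}\,G+\sum_{j\ge1}a_j(E_j-1)$, where $w_0>0$, $w_j=a_j^2$ for $j\ge1$, and $\sum_{j\ge0}w_j=1$. Put $a_0=0$. Let $f$ and $F$ be the density and distribution function of $R$.

\emph{Step 1: two shape inequalities.} Let $g$ be the density of a nondegenerate normal variable plus finitely many multiples of independent exponentials. We claim that
\begin{equation}\label{eq:shape}
g'^2\ge gg'',\qquad g''^2\ge g'g'''.
\end{equation}
The first is log-concavity, which convolution preserves.

For the second, we first show that $\{g''-\lambda g'<0\}$ is an interval for every real $\lambda$. This is clear for a normal density. Suppose $\psi$ is bounded and continuous and $\{\psi<0\}$ is an interval. For $c>0$,
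\[
e^{x/c}\,\E[\psi(x-cE)]=\frac1c\int_{-\infty}^xe^{t/c}\psi(t)\,dt .
\]
The right side starts at zero and is nondecreasing, then decreasing, then nondecreasing, where phases may be empty. Its negative set is therefore an interval. The case $c<0$ follows by reflection, and induction gives the assertion.

Now suppose $g''^2<g'g'''$ at $x_0$. By reflection, assume $g'(x_0)>0$. Take $\lambda=g''(x_0)/g'(x_0)$. Then $g''-\lambda g'$ vanishes at $x_0$ with positive derivative. It is negative just left of $x_0$, and hence nonnegative on $[x_0,\infty)$. So $e^{-\lambda x}g'(x)$ is nondecreasing there, and $g'>0$ on $[x_0,\infty)$. This is impossible for a density.

\emph{Step 2: a bound on the score.} Let $f_j$ be the density of $R+a_jE$, and let $\bar f=\sum_{j\ge0}w_jf_j$. Characteristic functions give $f=f_j+a_jf_j'$ and $\bar f'(x)=-xf(x)$. Consequently
\[
\sum_jw_ja_jf_j'=f-\bar f,\qquad\sum_jw_ja_jf_j''=f'+xf .
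\]
If $g$ is the density of $R+a_iE+a_jE'$, then $f_i=g+a_jg'$ and $f_j=g+a_ig'$. Hence
\[
f_if_j'-f_jf_i'=(a_j-a_i)(g'^2-gg''),\qquad f_i'f_j''-f_j'f_i''=(a_j-a_i)(g''^2-g'g''').
\]
Multiply by $w_iw_j(a_j-a_i)/2$, sum over $i$ and $j$, and use \eqref{eq:shape}:
\[
\bar f(f-\bar f)\ge\bar f'\sum_jw_ja_jf_j,\qquad\bar f'(f'+xf)\ge(f-\bar f)\bar f''.
\]
Evaluate at $x=-y$ with $y\ge1$, and put $u=f'(-y)/f(-y)$. There $\bar f'=yf$, $\bar f''=(yu-1)f$ and $\sum_jw_ja_jf_j\ge-b\bar f$. The two inequalities give $\bar f\le(1+by)f$ and $\bar f\,(yu-1)\ge(y^2-1)f$. Together,
\begin{equation}\label{eq:score}
\frac{f'(-y)}{f(-y)}\ge\frac{y+b}{1+by},\qquad y\ge1 .
\end{equation}

\emph{Step 3: the case $z=1$.} For $t\in[0,1]$, let $f_{(t)}$ and $F_{(t)}$ be the density and distribution function of $tR+\sqrt{1-t^2}\,G'$, with $G'$ an independent standard normal. This variable has the same form as $R$. Differentiation gives $t\,\partial_tF_{(t)}(x)=-f_{(t)}'(x)-xf_{(t)}(x)$. By \eqref{eq:score} with $y=1$, this is nonpositive at $x=-1$. So $F(-1)\le\Phi(-1)$.

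\emph{Step 4: the case $z>1$.} Let $y=y(z)=z+b(z^2-1)/2$ and $\Lambda(z)=f(-y)(1+bz)/\phi(z)$. By \eqref{eq:score},
\[
(\log\Lambda)'\le-\frac{(y+b)(1+bz)}{1+by}+\frac b{1+bz}+z
=-\frac{b(z^2-1)+b^2(z+b)(z^2+1)}{2(1+by)(1+bz)}\le0 .
\]
Thus $F(-y(z))/\Phi(-z)=\int_z^\infty\Lambda\phi\big/\int_z^\infty\phi$ is nonincreasing on $[1,\infty)$. By Step 3, it is at most one at $z=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:sum}}]
Put $X_i=1+W_i/b$ and $W_0=-b$. Then
\[
\mathcal K(X)=\Pr\Bigl(\sum_{i=0}^kW_i(E_i-1)\le b-\sum_{i=1}^kW_i\ \Big|\ W\Bigr).
\]
On the event in the lemma, $\sum_{i\ge1}W_i-b\ge z(\|W\|^2+b^2)^{1/2}+b(z^2-1)/2$. After rescaling the weights, Lemma \ref{lem:exp} gives $\mathcal K(X)\le\Phi(-z)$. By the theorem of Vlassis and Thomas, this has probability at most $\Phi(-z)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
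\item Austern, M. and W. Zhou (2025). Asymptotics of cross-validation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 61, 2804--2865.
\item Bayle, P., A. Bayle, L. Janson and L. Mackey (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS} 33, 16339--16350.
\item Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Chen, L. H. Y. and Q.-M. Shao (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
\item Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.
\item Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.
\item Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 451--467.
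\item Gao, W., S. Han and A. Liang (2026). How well do LLMs predict human behavior? A measure of their pretrained knowledge. arXiv:2601.12343, January 2026; revised December 2026.
\item Goldstein, L. and G. Reinert (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7, 935--952.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Lei, J. (2025). A modern theory of cross-validation through the lens of stability. Preprint.
\item Leung, D., Q.-M. Shao and L. Zhang (2023). Another look at Stein's method for Studentized nonlinear statistics with an application to U-statistics. arXiv:2301.02098.
\item Luedtke, A. R. and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.
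\item Luo, Y. and R. F. Barber (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
\item Ming, J., A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
\item O'Connell, N. S. and J. L. Speiser (2026). A theory of cross-validation variance. arXiv:2611.14463.
\item Pinelis, I. (2006). Student's $t$-test without symmetry conditions. arXiv:math/0606160.
\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22, 146--163.
\item Sz\'ekely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.
\item Vlassis, N. and P. S. Thomas (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
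\end{list}
\end{document}
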